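\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{On Doubly Sparse Compressed Sensing over Small Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Kabatiansky, Vl\u{a}du\c{t} and Tavernier proved that $2(t+l)$ measurements are necessary and sufficient to recover a $t$-sparse vector of length $n$ when $l$ measurements are wrong. We attain exactly this number, with polynomial-time recovery from rational data, by matrices having a bounded number of distinct entries whenever $n/t$ and $l/t$ are bounded. If $4t-1$ is prime, $n\le 4t$ and $l\le t$, an explicit matrix with entries $0,\pm1$ suffices. For $l=0$ we give a deterministic construction for all $n$ and $t$; the construction for general $n,t,l$ is randomized. A Plotkin-type bound shows that an infinite family of our explicit matrices is within one symbol of the smallest possible alphabet.
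\end{abstract}

\section{Introduction and Definitions}

Write $\|x\|_0$ for the number of nonzero coordinates of a column vector $x$, and call $x$ $t$-sparse if $\|x\|_0\le t$. In compressed sensing \cite{Donoho,CT} one has to find a $t$-sparse $x\in\mathbb{R}^n$ from
\begin{equation}
\hat s=Hx+e, \label{CS}
\end{equation}
where $H$ is an $r\times n$ matrix chosen in advance. In the doubly sparse problem, studied by Kabatiansky, Vl\u{a}du\c{t} and Tavernier \cite{KVT}, the only assumption on the error is $\|e\|_0\le l$. Uniqueness of $x$ is then equivalent to the following property.

\begin{definition}
A matrix $H$ is a $(t,l)$-CS matrix if $\|Hz\|_0\ge 2l+1$ whenever $0<\|z\|_0\le 2t$. Its alphabet size $q(H)$ is the number of its distinct entries.
\end{definition}

The main result of \cite{KVT} is that the least possible number of rows is $2(t+l)$, and that real Reed--Solomon (RS) codes attain it with efficient recovery. We call a $(t,l)$-CS matrix with this many rows \emph{optimal}. Throughout, $t\ge1$, $l\ge0$, $n\ge 2t$, and
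\[
k=2t,\qquad r=2(t+l),\qquad N=\max(n,r),\qquad \rho=N/t\ge2 .
\]
A vector of length $r$ has weight at most $2l$ exactly when it has at least $k$ zeros. This gives

\begin{proposition}\label{minors}
An $r\times n$ matrix is optimal iff all its $k\times k$ minors are nonzero.
\end{proposition}

The usual RS matrices have alphabets that grow with $n$, even if $\rho$ is fixed. Random integer matrices need only a bounded alphabet \cite{FNS,KL}, but come with no efficient decoder. Already for $l=0$, Fukshansky, Needell and Sudakov \cite{FNS} asked for explicit matrices with entries $0,\pm1$. Karingula and Lovett \cite{KL} asked for explicit matrices of constant rate over a constant alphabet, and for efficient decoding of them. Our main result is as follows.

\begin{theorem}\label{main}
There is an absolute constant $C$ for which the following hold.
\begin{enumerate}
\item[(a)] If $h\ge2$, $p=h(2t-1)+1$ is prime and $N\le p+1$, an explicit formula gives an optimal integer matrix with $q(H)\le h+1$. For $h=2$ its entries are $0,\pm1$.
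\item[(b)] For $l=0$ and all $n,t$, an optimal integer matrix with $q(H)\le(n/t)^C$ can be constructed deterministically in time polynomial in $n$.
\item[(c)] For all $n,t,l$, an optimal integer matrix with $q(H)\le\rho^C$ can be constructed in time polynomial in $N$ by a randomized algorithm that fails with probability at most $4^{-t}$.
\end{enumerate}
For each of these matrices and every rational $\hat s$, equation (\ref{CS}) with $\|x\|_0\le t$, $\|e\|_0\le l$ can be solved deterministically in time polynomial in the input length (and in $p$, in case (a)).
\end{theorem}

Polynomial dependence on $\rho$ is unavoidable. We also show that in (a), if $n=p+1$ and $r\ge h^2$, no optimal matrix has fewer than $h$ distinct entries.

\section{Optimal Matrices over Small Alphabets}

We use the product construction of \cite{KVT}, but require it only modulo a prime $p$. By a \emph{Vandermonde matrix} with $K$ rows over $\F_p$ we mean one with columns
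\[
c_j\,(u_j^{K-1},u_j^{K-2}v_j,\ldots,v_j^{K-1})^T,
\]
where $c_j\ne0$ and the vectors $(u_j,v_j)\in\F_p^2$ are pairwise linearly independent. Any $K$ of its columns are independent.

\begin{definition}
An integer $r\times n$ matrix $H$ has RS form modulo $p$ if
\begin{equation}
H\equiv G^T\Gamma\tilde H \pmod p, \label{form}
\end{equation}
where $G$ and $\tilde H$ are Vandermonde matrices with $K$ rows, $\Gamma$ is invertible, and
\begin{equation}
k-t^2/n\le K\le k. \label{range}
\end{equation}
\end{definition}

Modulo $p$, every $K\times K$ submatrix of such an $H$ is a product of three invertible matrices. In particular, \emph{if $K=k$ then $H$ is optimal}. Section~3 shows that optimal matrices of RS form can be decoded efficiently.

For $2\le K\le p$ and $N\le p+1$, fix representatives $(u_j,v_j)$ of the $p+1$ lines through the origin of $\F_p^2$. Let $W_{p,K}$ be the $r\times n$ matrix whose $(i,j)$ entry is a residue of least absolute value of
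\begin{equation}
(u_iv_j-v_iu_j)^{K-1}
=\sum_{a=0}^{K-1}(-1)^a\binom{K-1}{a}\,u_i^{K-1-a}v_i^{a}\cdot u_j^{a}v_j^{K-1-a}. \label{power}
\end{equation}
The binomial coefficients are nonzero modulo $p$. Hence $W_{p,K}$ satisfies (\ref{form}) with an invertible antidiagonal $\Gamma$.

\begin{theorem}\label{char}
Let $h\ge2$, let $p=h(k-1)+1$ be prime and let $N\le p+1$. Then $W_{p,k}$ is optimal, has RS form modulo $p$, and has at most $h+1$ distinct entries. For $h=2$ they lie in $\{0,1,-1\}$.
\end{theorem}
\begin{proof}
The first two claims follow from (\ref{power}). A $(k-1)$-th power in $\F_p$ is either $0$ or a root of $X^h-1$. \qed
\end{proof}

For a given $t$ there may be no small $h$ with $h(2t-1)+1$ prime, so general parameters need more work. We use the following known combination of the theorems of Linnik and Hoheisel; see \cite{Fogels,TZ}.

\medskip\noindent\textbf{(P)} \emph{There are absolute constants $0<\eta<1/2$ and $y_0$ such that, for $y\ge y_0$ and every positive integer $h\le y^\eta$, the interval $[y,y+y^{1-\eta}]$ contains a prime congruent to $1$ modulo $h$.}\medskip

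Fix a sufficiently large absolute constant $C_1$. If $t<\rho^{C_1}$, take a prime $N<p\le2N$. Then $W_{p,k}$ is optimal, has RS form, and has at most $2N\le\rho^{C_1+2}$ distinct entries. So in the next two constructions we may assume
\begin{equation}
t\ge\rho^{C_1}. \label{large}
\end{equation}
Since $\rho\ge2$, this also makes $t$ as large as we need.

\paragraph{A deterministic construction for $l=0$.}
We shall start from a slightly larger RS code and shorten it to dimension exactly $k$. The shortened code must still be spanned by words with few values. To ensure this, we define the shortening set as the set of common roots of polynomials that take few values. The main task is to give this set a prescribed size.

Put $A=\lceil2/\eta\rceil$, $g=2\lceil2\rho\rceil\ge8$ and $h=g^{2A+6}$. Apply (P) with $y=gk/4+1$ to get a prime $p\equiv1\pmod h$, and set
\[
f=\frac{p-1}{g},\qquad m=\frac{p-1}{h},\qquad d=4f+1-k .
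\]
Then $m$ divides $f$, $4f<p$, $2n<p=O(n)$, and
\begin{equation}
1\le d\le 1+4y^{1-\eta}/g\le p^{1-\eta}\le p/2. \label{dsize}
\end{equation}
Let $\omega\in\F_p^*$ have order $h$. A \emph{test} is a polynomial
\[
T(X)=\prod_{i=0}^{c-1}\bigl((X-a)^m-\omega^{b+i}\bigr),\qquad a\in\F_p,\quad 0\le b<h,\quad 0\le c\le h/g .
\]
Its degree is a multiple of $m$ and is at most $f$. For $c=0$ it is the constant $1$.

\begin{lemma}\label{cut}
Let $E\subset\F_p$, $|E|\le p/2$, and let $s$ be an integer with $0\le s\le|E|/g$.
\begin{enumerate}
\item[(i)] Some test has between $s-2|E|/\sqrt h$ and $s$ roots in $E$.
\item[(ii)] Some family of $O(\log p)$ tests has between $(1-g^{-A})s$ and $s$ common roots in $E$.
\end{enumerate}
Both can be found in time polynomial in $p$.
\end{lemma}
\begin{proof}
(i) For $\alpha\ne\beta$, the equation $(\alpha-a)^m=(\beta-a)^m$ has fewer than $m$ solutions $a$. Average over the at least $p/2$ elements $a\notin E$. For one of them, the equation holds for at most $2|E|^2/h$ ordered pairs of distinct $\alpha,\beta\in E$. For this $a$ the cells
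\[
E_i=\{\alpha\in E:(\alpha-a)^m=\omega^i\},\qquad 0\le i<h,
\]
partition $E$ and satisfy $|E_i|(|E_i|-1)\le2|E|^2/h$. Hence $|E_i|-1\le2|E|/\sqrt h$.

Divide the cells into $g$ runs of $h/g$ consecutive cells. One run contains at least $s$ points. Take its longest initial segment containing at most $s$ points. Either this segment contains exactly $s$ points, or it falls short by at most $|E_i|-1$, where $E_i$ is the next cell. The segment is the set of roots in $E$ of a test.

(ii) If $s=0$, use the constant test. Otherwise, while $|E|>4g^2s$, apply (i) with the target $\lfloor|E|/g\rfloor$ and replace $E$ by the resulting set of roots. The new size is at most $|E|/g$. As $\sqrt h\ge8g$, it is at least
\[
|E|/g-1-|E|/(4g)\ge|E|/(2g)>gs .
\]
After $O(\log p)$ steps we have $gs\le|E|\le4g^2s$. Now apply (i) with the target $s$. The shortfall is at most $8g^2s/\sqrt h\le g^{-A}s$. All choices can be made by enumeration. \qed
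\end{proof}

We remove the remaining shortfall by applying Lemma~\ref{cut} in many disjoint layers. The layers are arranged so that two power residues tell whether a point of their union belongs to a given layer. Put
\[
M=\Bigl\lceil\frac{\log p}{A\log g}\Bigr\rceil,\qquad U_i(X)=(X-i)^f\quad(0\le i\le M),
\]
and for $1\le j\le M$ let
\[
L_j=\{\alpha\in\F_p:\ U_i(\alpha)=1\text{ for }i<j,\quad U_i(\alpha)=-1\text{ for }i\ge j\}.
\]

\begin{lemma}\label{layers}
For every $j$ we have $gd\le|L_j|\le p/2$.
\end{lemma}
\begin{proof}
The condition $U_0(\alpha)=1$ gives $|L_j|\le f\le p/2$. Identify the $g$-th roots of unity in $\F_p$ with the complex ones. They include $-1$, since $g$ is even, and $\alpha\mapsto\alpha^f$ becomes a character $\psi$ of order $g$. Weil's bound \cite[Theorem 5.41]{LN} states that $|\sum_\alpha\psi(F(\alpha))|\le(v-1)\sqrt p$ if $F$ is monic, has $v$ distinct roots and is not a $g$-th power.

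Outside $\{0,\ldots,M\}$ the indicator of $L_j$ equals
\[
g^{-M-1}\prod_{i=0}^M\ \sum_{c=0}^{g-1}\bigl(\sigma_i\psi(\alpha-i)\bigr)^c,
\]
where $\sigma_i=\pm1$ are the prescribed signs. Expanding and applying Weil's bound to the nonconstant terms, we get
\[
|L_j|\ge pg^{-M-1}-M\sqrt p-M-1\ge g^{-2}p^{1-\eta/2}-O(\sqrt p\log p).
\]
Since $g\le5\rho$ and $\eta<1/2$, condition (\ref{large}) makes this at least $gp^{1-\eta}\ge gd$. \qed
\end{proof}

Start with $s_1=d$. For $j=1,\ldots,M$, apply Lemma~\ref{cut}(ii) to $L_j$ with the target $s_j$. Let $\mathcal T_j$ be the family obtained, let $D_j$ be its set of common roots in $L_j$, and put $s_{j+1}=s_j-|D_j|$. Then $0\le s_{j+1}\le g^{-A}s_j$. The integer $s_{M+1}$ is at most $d/p<1$, so it is zero. Thus $D=\bigcup_jD_j$ has \emph{exactly} $d$ elements.

Let $\mathcal P$ consist of the following polynomials, where $1\le j\le M$:
\begin{gather}
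U_0-1,\qquad U_M+1,\qquad (U_j-1)(U_j+1),\qquad (U_{j-1}-1)(U_j+1), \label{gen1}\\
(U_{j-1}+1)(U_j-1)\,T\qquad(T\in\mathcal T_j). \label{gen2}
\end{gather}
The polynomials (\ref{gen1}) all vanish at $\alpha$ exactly when $U_0(\alpha),\ldots,U_M(\alpha)$ is a nonempty run of $1$'s followed by a nonempty run of $-1$'s, that is, when $\alpha$ lies in a layer. The factor $(U_{j-1}+1)(U_j-1)$ is nonzero on $L_j$ and zero on the other layers. Hence the set of common roots of $\mathcal P$ is $D$. All roots of $U_0-1=X^f-1$ are simple and lie in $\F_p$, so
\begin{equation}
\gcd\mathcal P=V(X):=\prod_{\alpha\in D}(X-\alpha). \label{gcd}
\end{equation}

\begin{theorem}\label{det}
For $l=0$ and all $n\ge2t$, one can construct in deterministic polynomial time an optimal matrix that has RS form modulo a prime $p=O(n)$ and alphabet size $\rho^{O(1)}$.
\end{theorem}
\begin{proof}
We may assume (\ref{large}). Let $I$ be the space of multiples of $V$ of degree at most $4f$. Its dimension is $4f+1-d=k$. We claim that it is spanned by
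\begin{equation}
P(X)\,(X-a)^{4f-\deg P},\qquad P\in\mathcal P,\quad a\in\F_p. \label{span}
\end{equation}
By (\ref{gcd}), any $F\in I$ can be written as $\sum_Pc_PP$ with polynomial coefficients. Reduce each $c_P$ with $P\ne P_0:=X^f-1$ modulo $P_0$, and absorb the quotients into $c_{P_0}$. Since $\deg P\le3f$, every term with $P\ne P_0$ now has degree below $4f$. So the term with $P_0$ has degree at most $4f$. Finally, for $0<b<p$ the powers $(X-a)^b$ span all polynomials of degree at most $b$, by the binomial formula and Vandermonde's determinant. This proves the claim.

Select a basis of $I$ from (\ref{span}) by Gaussian elimination. Evaluate it at distinct points $\alpha_1,\ldots,\alpha_n\notin D$, which exist by (\ref{dsize}), and let $H$ be the matrix of least absolute residues. Modulo $p$, $H$ is an invertible matrix times the Vandermonde matrix with columns $V(\alpha_j)(1,\alpha_j,\ldots,\alpha_j^{k-1})^T$. The invertible factor can be written as $G^T\Gamma$ with any square Vandermonde matrix $G$. Thus $H$ has RS form with $K=k$ and is optimal.

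It remains to count values. Each polynomial (\ref{span}) is a product of at most two factors $U_i\pm1$, one test, and one power of $(X-a)^m$. All the factors $U_i\pm1$ together take at most $2g+2$ values on $\F_p$. The value of a test at $\alpha$ is determined by $b$, $c$ and $(\alpha-a)^m$, so all tests together take at most $(h+1)^3$ values. The last factor is $0$ or an $h$-th root of unity. Therefore
\[
q(H)\le(2g+3)^2(h+1)^4=\rho^{O(1)},
\]
regardless of the number of layers and tests. \qed
\end{proof}

\paragraph{A randomized construction for all $l$.}
Here we take $K$ slightly smaller than $k$ and make the minors nonzero by a perturbation that vanishes modulo $p$. We use Theorem~1.1 of \cite{KL}: \emph{a $k\times k$ matrix with independent entries uniform in $\{-b,\ldots,b\}$ is singular with probability at most $b^{-ck}$, where $c>0$ is absolute.}

\begin{theorem}\label{rand}
For all $n,t,l$ one can sample in polynomial time a matrix that has RS form modulo a prime $p=O(N)$, has alphabet size $\rho^{O(1)}$, and is optimal with probability at least $1-4^{-t}$.
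\end{theorem}
\begin{proof}
Assume (\ref{large}), and now put $h=\lceil\rho\rceil$. Apply (P) with
\[
y=h(k-1)+1-(hk)^{1-\eta}\ge ht\ge N .
\]
The resulting prime is $p=h(K-1)+1$, where
\[
0\le k-K\le k^{1-\eta}\le t/\rho\le t^2/n .
\]
So $W_{p,K}$ has RS form, and it has at most $h+1$ distinct entries.

Let $b=\lceil(8\rho^2)^{1/c}\rceil$, and let $R$ be an $r\times n$ matrix with independent entries uniform in $\{-b,\ldots,b\}$. It has at most $(2\rho)^{2k}$ minors of order $k$, so all of them are nonzero with probability at least $1-2^{-k}$. Put
\[
H=W_{p,K}+\theta R,\qquad \theta=p\cdot k!\,(p+b)^k .
\]
Then $H\equiv W_{p,K}\pmod p$ and $q(H)\le(h+1)(2b+1)$. A $k\times k$ minor of $W_{p,K}+XR$ is an integer polynomial whose coefficient of $X^k$ is the corresponding minor of $R$. The absolute values of its coefficients sum to less than $\theta$. If that minor of $R$ is nonzero, the leading term therefore dominates at $X=\theta$. Proposition~\ref{minors} completes the proof. \qed
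\end{proof}

We turn to lower bounds. The first inequality below is the argument of \cite[Claim~1.4]{KL}, and the second is Plotkin's counting argument \cite{MS}.

\begin{theorem}\label{lower}
Every optimal matrix, real or complex, with alphabet size $q$ satisfies
\begin{equation}
q^2\ge\frac{N}{2t-1},\qquad q\ge\frac{nr}{n+(r-1)(2t-1)} . \label{plotkin}
\end{equation}
\end{theorem}
\begin{proof}
If $n>q^2(k-1)$, the first two rows are both constant on some $k$ columns, and this gives a zero minor. The same argument applies to the transpose.

Two rows agree in at most $k-1$ columns, again by Proposition~\ref{minors}. By Cauchy--Schwarz, each column contains at least $r^2/q-r$ ordered pairs of distinct positions with equal entries. Hence $n(r^2/q-r)\le r(r-1)(k-1)$. \qed
\end{proof}

Thus Theorems~\ref{det} and \ref{rand} are best possible up to the constant in the exponent. In Theorem~\ref{char} take $n=p+1$ and $r\ge h^2$. Then (\ref{plotkin}) gives $1/q<1/h^2+1/h<1/(h-1)$, so at least $h$ symbols are needed, against our $h+1$. For $n=4t$ and $q\le2$, inequality (\ref{plotkin}) forces $r\le2t+1$. So for $n=4t$ and $1\le l\le t$ our ternary matrices have the smallest possible alphabet.

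\section{Recovery Algorithm for Matrices over Small Alphabets}

Our matrices need not have any RS structure over $\mathbb{R}$. We therefore run the two-stage decoder of \cite{KVT} modulo $p$ and find the base-$p$ digits of the solution one at a time. Such lifting goes back to Dixon \cite{Dixon}, and Ryutin \cite{Ryutin} used it for sparse recovery. When $K<k$ a digit may be ambiguous, so we maintain a list and prove that it stays short.

The row space and the kernel of a Vandermonde matrix are generalized RS codes. (A point at infinity can be removed by a change of coordinates over $\F_{p^2}$.) For such a code of length $n$ and dimension $\kappa\ge1$, the Guruswami--Sudan algorithm \cite{GS} lists all codewords agreeing with a given word in more than $\sqrt{n(\kappa-1)}$ places. It runs in deterministic time polynomial in $n$ and the field size.

\begin{theorem}\label{decode}
Let $H$ be optimal and given with an RS form modulo $p$. For $\hat s\in\mathbb{Q}^r$ one can find the real solution of (\ref{CS}) with $\|x\|_0\le t$, $\|e\|_0\le l$, or report that none exists, in deterministic time polynomial in $p$ and the bit length of $H$ and $\hat s$.
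\end{theorem}
\begin{proof}
Clear denominators, so that $\hat s\in\mathbb{Z}^r$. Suppose a solution exists, and let $S$ be the support of $x$. By (\ref{range}), $|S|\le t\le K$, and at least $K$ rows are free of errors. All $K\times K$ minors are nonzero modulo $p$. So some minor $\Delta$ on the columns $S$ and on $|S|$ error-free rows is prime to $p$; if $S$ is empty, take $\Delta=1$. By Cramer's rule, $\Delta x$ and $\Delta e$ are integer vectors. Hadamard's inequality gives a polynomially bounded $B$, computable from the input, such that their entries are below $p^B$ in absolute value. Thus $x$ and $e$ can be reduced modulo $p^B$, and this does not change their supports.

Call $(y,\varepsilon)$ a \emph{$j$-candidate} if its entries lie in $\{0,\ldots,p^j-1\}$ and
\[
\|y\|_0\le t,\qquad \|\varepsilon\|_0\le l,\qquad Hy+\varepsilon\equiv\hat s\pmod{p^j}.
\]

\emph{There are at most $t+1$ candidates for each $j$.} The difference of two distinct candidates is $p^i(z,\phi)$, with $i<j$ and $(z,\phi)\not\equiv0\pmod p$. Modulo $p$ we have $Hz+\phi\equiv0$. Hence $\phi$ lies in the code generated by $G$, whose distance is $r-K+1>2l$. It follows that $\phi\equiv0$, $\tilde Hz\equiv0$ and $z\not\equiv0$. So the first components of the two candidates differ in at least $K+1$ places.

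Suppose there are $\nu\ge2$ candidates, and choose $n-t$ zero positions in the first component of each. Two of these sets share at most $n-K-1$ positions. As in Johnson's bound, Cauchy--Schwarz gives
\[
\nu^2(n-t)^2\le n\bigl(\nu(n-t)+\nu(\nu-1)(n-K-1)\bigr),
\]
that is,
\[
\nu\bigl(t^2+n-n(k-K)\bigr)\le n(K+1-t).
\]
By (\ref{range}) the bracket on the left is at least $n$. Hence $\nu\le t+1$.

\emph{The candidates can be listed.} The only $0$-candidate is zero. Every $(j+1)$-candidate equals $(y,\varepsilon)+p^j(z,\phi)$, where $(y,\varepsilon)$ is a $j$-candidate and the digit vectors satisfy $\|z\|_0\le t$, $\|\phi\|_0\le l$ and
\[
G^T\Gamma\tilde Hz+\phi\equiv(\hat s-Hy-\varepsilon)/p^j\pmod p .
\]
Unique decoding in the code generated by $G$ either fails, in which case there is no extension, or determines $\phi$ and the syndrome $\tilde Hz$. Choose any $z_0$ with this syndrome. Then $z_0-z$ is a word of $\ker\tilde H$ within distance $t$ of $z_0$. This code has dimension $n-K$, and $(n-t)^2>n(n-K-1)$ by (\ref{range}). So the Guruswami--Sudan algorithm lists all possible $z$; if $n=K$, then simply $z=z_0$. We discard the extensions whose weights are too large.

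Finally, for each $B$-candidate, solve (\ref{CS}) as a linear system in which $x$ and $e$ are confined to the supports of that candidate. If a doubly sparse solution exists, its supports occur in the list. Any solution found is the right one, since $H$ is a $(t,l)$-CS matrix. \qed
\end{proof}

Theorems~\ref{char}, \ref{det}, \ref{rand} and \ref{decode} together prove Theorem~\ref{main}.

\section{Discussion -- Earlier Constructions and Remaining Questions}

The closest earlier results concern $l=0$. Fukshansky, Needell and Sudakov \cite{FNS} proved by a probabilistic argument that ternary $k\times n$ matrices with no zero maximal minor exist for $n=1.2938k$ and large $k$. Their recovery algorithm takes exponential time. For infinitely many $k$, Theorem~\ref{char} reaches $n=2k$ explicitly. In their model $x$ is an integer vector and the noise in each measurement is below $1/2$. Rounding followed by Theorem~\ref{decode} then recovers $x$ in polynomial time, even with $l$ gross errors.

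Konyagin and Sudakov \cite{KS} reduce Vandermonde matrices modulo a prime, and we follow them in certifying minors by such a reduction. Their matrices are explicit and can be decoded \cite{Ryutin}, but at constant rate their bound on the entries, and hence on the alphabet, is linear in $n$. Karingula and Lovett \cite{KL} obtained entries bounded by $(n/t)^{O(1)}$ at random. Theorem~\ref{det} gives an alphabet of this cardinality deterministically, at every rate and with a decoder.

The ingredients of Theorem~\ref{char} are classical. For $h=2$ the matrix is part of Paley's conference matrix, and the related quadratic residue codes in characteristic $p$ were studied by Ward \cite{Ward}. Factorizations like (\ref{power}) have been used to evaluate determinants of Legendre symbols modulo $p$, see Sun \cite{Sun}. Powers of linear polynomials appear as RS codewords with few values in the work of Guruswami and Rudra \cite{GR}.

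Our integer alphabets depend on $p$, except in the ternary case. If only optimality is required, the alphabet can be fixed in advance. Indeed, each minor is a nonzero integer polynomial in the $q$ symbols, so these may be replaced by any $q$ algebraically independent reals. In Theorem~\ref{char} one may also use $0$ and the complex $h$-th roots of unity, because a ring homomorphism $\mathbb{Z}[\exp(2\pi i/h)]\to\F_p$ carries the resulting matrix to the reduction of $W_{p,k}$.

Three limitations remain. First, outside the ternary case we bound the number of values and not their size. The entries are $O(n)$ in Theorem~\ref{det} and have $O(t\log N)$ bits in Theorem~\ref{rand}. Second, we do not know how to make Theorem~\ref{rand} deterministic for all $t$ when $l>0$. Third, our decoder works on rational data in the bit model, whereas that of \cite{KVT} uses exact real arithmetic. We claim no stability under small noise for non-integer signals.

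\section{Conclusion}

The bound of $2(t+l)$ measurements from \cite{KVT} can be met, with efficient recovery, over an alphabet whose size depends only on the ratios $n/t$ and $l/t$. This is possible because the Reed--Solomon structure is needed only modulo one prime, where it is compatible with very few distinct entries. It would be interesting to find explicit optimal matrices with bounded integer entries at every fixed rate.

\end{document}
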